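# Unbiased Linear System Identification: Reverse Replay and a Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the transition matrix of a $d$-dimensional linear dynamical system with Gaussian noise can be estimated with exactly zero bias from one trajectory of fixed length. The question arises from SGD with reverse experience replay, whose reversed updates create no bias but whose output inherits some from its starting point. We show that the answer depends on the dimension. When the noise covariance is unknown, an estimator that is unbiased from every initial state exists if and only if $d\le 2$. For $d\ge3$ no horizon suffices, even for stable systems and even if infinite variance is allowed. For $d\ge4$ a stationary start does not help either. When the covariance is known up to scale, the obstruction disappears in every dimension. In both positive cases we give a one-pass algorithm with $O(d^2)$ memory that is unbiased for every transition matrix, stable or not. On stable systems its covariance comes within a factor $1+\varepsilon$ of the Cramér–Rao bound.

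## 1 Introduction

We study the estimation of $A\in\mathbb R^{d\times d}$ from a trajectory $(X_0,\dots,X_T)$ of
$$X_{t+1}=AX_t+\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma).\tag{1}$$

The noise at one step enters all later covariates, so ordinary least squares (OLS) and forward SGD are both biased. Jain, Kowshik, Nagaraj and Netrapalli [1] observed that the noise terms of SGD have mean zero when the samples are processed backwards. Their algorithm, SGD-RER, uses this to reach near-optimal error in the streaming setting. Its output is still not exactly unbiased, because the initial guess is never completely forgotten and successive buffers are never completely independent.

Can the remaining bias be removed, by reverse replay or by any other method? The answer matters when estimates are pooled. Averaging over many short trajectories, possibly of different systems, reduces variance and leaves bias in place.

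The table shows when an exactly unbiased estimator exists at some fixed horizon.

| Noise covariance | Start | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| known up to scale | fixed or stationary | yes | yes | yes |
| unknown | fixed, nonzero | yes | **no** | **no** |
| unknown | stationary | yes | open | **no** |
| unknown | zero | yes | yes | yes |

The positive results use the fact that reverse replay preserves conditional unbiasedness. We compute a crude unbiased *seed* from the last $O(d)$ states and replay the rest of the trajectory backwards from it. This brings the variance down to the optimal level without moving the mean.

The negative results hold for all estimators. On a suitable family of systems, the mean of any estimator is a Radon-type transform, and the transition matrix lies outside the range of that transform.

**Related Work.** Finite-sample guarantees for OLS appear in [2, 3], and Zhou and Tu [4] match its instance-specific asymptotic Frobenius error up to a constant. For Markovian stochastic approximation, [5] gives instance-dependent error bounds, and [6] expands the bias in the step size and cancels finitely many terms. None of these estimators is exactly unbiased.

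The closest algorithm besides [1] is the $W$-decorrelation of Deshpande et al. [7]. It is reverse implicit SGD started at OLS, evaluated through weights that are computed forward in time. We borrow this forward evaluation. Starting at OLS leaves a bias, which [7] bounds.

Autoregressive bias has been studied since Hurwicz [8]; see [9] for multivariate expansions. For scalar autoregressions there are median-unbiased estimators [10, 11], numerically constructed estimators that are nearly mean-unbiased [12], and unbiased estimators that use a random stopping time [13]. In panel models, [14, 15] show that the mean of a heterogeneous coefficient is not identified when only the conditional mean of the noise is restricted, and [15] ties this to the nonexistence of unbiased estimators. Our impossibility results hold inside the finite-dimensional Gaussian model. We know of no earlier result in which the existence of an unbiased estimator of $A$ depends on $d$.

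**Paper Organization.** Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results and Section 5 explains the proofs, which are given in full in the appendix.

## 2 Problem Setting and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle V,A\rangle=\operatorname{tr}(V^\top A)$. The $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$. The constant $C$ may change from line to line. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$, and let $\mathbb E_x$ denote expectation when $X_0=x$.

**Linear dynamical system.** Throughout, the data follow (1) with $\Sigma\succ0$. The upper bounds also use the following.

**Assumption 1.** Either (i) $\Sigma=\sigma^2I$ with $\sigma$ unknown, or (ii) $d\le2$ and $\Sigma$ is arbitrary and unknown.

A covariance known up to scale reduces to (i) by a change of coordinates.

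We call $A$ *stable* if its spectral radius is less than one. The stationary law is then $\pi=\mathcal N(0,G)$, where $G=AGA^\top+\Sigma$. Define
$$\lambda=\sigma_{\min}(G),\qquad r_k=\|G^{-1/2}A^kG^{1/2}\|,\qquad \tau=\sum_{k\ge0}r_k^2 .$$
The $r_k$ are submultiplicative and $r_1<1$, so the mixing time $\tau$ is finite. In case (i), $r_1^2=1-\sigma^2/\|G\|$, which gives $\tau\le 1/(1-\|A\|^2)$ when $\|A\|<1$.

**Problem Statement.** An estimator is a Borel function $f$ of $(X_0,\dots,X_T)$, with $T$ fixed. It is *unbiased* over a class of models if, under each of them, it is integrable with mean $A$. Extra randomness can be averaged out, so it does not help.

**Remark.** Sub-Gaussian noise, as assumed in [1], is not enough for a fixed start $x$ and $d\ge2$. Under the noise law $(1-p)\delta_0+p\,\mathcal N(0,I)$, the mean $\mathbb E_xf$ is a polynomial in $p$. If it equals $A$ for $p\in[1/2,1]$, it does so at $p=0$. Then $f(x,0,\dots,0)=A$ for every stable $A$ with $Ax=0$, which is impossible.

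## 3 Algorithm

Process the samples backwards, using
$$A_t=A_{t+1}+\gamma_t(X_{t+1}-A_{t+1}X_t)X_t^\top,\qquad \gamma_t=\frac{\gamma}{1+\gamma|X_t|^2/2}.\tag{2}$$
With $H_t=I-\gamma_tX_tX_t^\top$, we have $\|H_t\|\le1$ and
$$A_t-A=(A_{t+1}-A)H_t+\gamma_t\eta_tX_t^\top .$$
Hence $\mathbb E[A_{t+1}\mid\mathcal F_{t+1}]=A$ implies $\mathbb E[A_t\mid\mathcal F_t]=A$. It remains to start this induction.

**Definition 1.** A *seed* of length $m$ is a statistic $\check A(X_0,\dots,X_m)$ such that, for every model in the class, $\mathbb E_x\check A=A$ for all $x$ and $\mathbb E_x\|\check A\|_F^2$ is bounded by a polynomial in $|x|$.

### 3.1 A Seed for Isotropic Noise

Take a block of $2n+1$ consecutive states, relabelled $X_0,\dots,X_{2n}$, and regress each odd state on both of its neighbours. For $1\le j\le n$, let $Y$ have columns $X_{2j-1}$ and let $Z$ have columns $(X_{2j-2};X_{2j})\in\mathbb R^{2d}$. Put
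$$\hat B=YZ^\top(ZZ^\top)^{-1},\quad W=(Y-\hat BZ)(Y-\hat BZ)^\top,\quad \hat\Theta=(n-3d-1)W^{-1}\hat B_1,\tag{3}$$
where $\hat B_1$ consists of the first $d$ columns of $\hat B$. We will see that $\hat\Theta$ is unbiased for $\Sigma^{-1}A$.

In case (i), compute $\hat\Theta$ with $n=4d+4$ from $X_2,\dots,X_{8d+10}$ and set
$$\check A=\hat\Theta X_1X_1^\top-X_2X_0^\top\hat\Theta^\top.\tag{4}$$
The seed for case (ii) is given in Appendix A.

### 3.2 Reverse Replay from a Seed

Let $N=T-m$ and $1\le K\le N$. Start (2) at $A_N=\check A(X_N,\dots,X_T)$ and output the tail average $\hat A=\frac1K\sum_{t<K}A_t$. The same matrix can be computed in one forward pass (Appendix B).

> **Algorithm 1.** Input: horizon $T$, step size $\gamma>0$, averaging length $K$.
> 1. Set $U_0=I$ and $S=0$.
> 2. For $t=0,\dots,N-1$, set $S\leftarrow S+\gamma_tX_{t+1}X_t^\top U_t$ and $U_{t+1}=H_tU_t+\mathbf 1\{t+1<K\}I$.
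> 3. Compute $\check A$ from $X_N,\dots,X_T$ and return $\hat A=(S+\check AU_N)/K$.

The regression (3) needs only running second moments. The algorithm therefore uses $O(d^2)$ memory and $O(d^2)$ time per sample, plus $O(d^3)$ time at the end. It has no buffers or gaps. Unlike SGD-RER, it reads the states themselves and not only gradients.

## 4 Main Results

**Theorem 1 (Exact unbiasedness).** Under Assumption 1 there is a seed, of length $m=8d+10$ in case (i) and of constant length in case (ii). For all $T>m$, $\gamma>0$ and $1\le K\le T-m$, the output of Algorithm 1 has finite variance and
$$\mathbb E_x\hat A=A\qquad\text{for every }A\in\mathbb R^{d\times d}\text{ and every }x\in\mathbb R^d .$$
For stable $A$, the same holds when $X_0\sim\pi$.

**Theorem 2 (Variance).** In the setting of Theorem 1, let $A$ be stable, $X_0\sim\pi$ and $\theta:=\gamma\tau\operatorname{tr}G\le1/50$. For every $V\in\mathbb R^{d\times d}$,
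$$\operatorname{Var}\langle V,\hat A\rangle\le\Big(1+5\theta+\frac2{\sqrt{\gamma\lambda K}}\Big)^2\frac{\operatorname{tr}(V^\top\Sigma VG^{-1})}{K}+2\sqrt d\,M\,e^{-\gamma\lambda(N-K)/16}\|V\|_F^2 .$$
Here $M<\infty$ depends only on $(A,\Sigma)$. In case (i), $M\le C(\operatorname{tr}G/\sigma^2)^{11}$ for a universal $C$.

We make three observations.

1. **The leading term is optimal at each instance.** Let $f$ be unbiased from every start, and put $\Gamma_x=\sum_{t<T}\mathbb E_xX_tX_t^\top$. The Cramér–Rao inequality gives $\operatorname{Var}_x\langle V,f\rangle\ge\operatorname{tr}(V^\top\Sigma V\Gamma_x^{-1})$. Averaging over $x\sim\pi$ and using convexity of the inverse gives the lower bound $\operatorname{tr}(V^\top\Sigma VG^{-1})/T$. With $\gamma=T^{-1/2}$ and $N-K=\lceil T^{3/4}\rceil$, Algorithm 1 attains it up to a factor $1+o(1)$ on every stable system.

2. **The required horizon is explicit.** In case (i), fix $\varepsilon\in(0,1)$ and take $\theta=\varepsilon/50$ and $K=\lceil(1-\varepsilon/5)T\rceil$. The factor is then at most $1+\varepsilon$ once
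$$T\ge\frac{C}{\varepsilon^3}\,\frac{\tau\operatorname{tr}G}{\lambda}\,\log\frac{eT\operatorname{tr}G}{\sigma^2}.$$
In particular, the excess prediction error $\mathbb E\operatorname{tr}[(\hat A-A)G(\hat A-A)^\top]$ is at most $(1+\varepsilon)\,d\operatorname{tr}\Sigma/T$. For sub-Gaussian noise, [1] obtains this order with an unspecified constant.

3. **Short trajectories can be pooled.** Take $n$ independent isotropic systems whose parameters and initial states lie in a compact set, each observed for only $8d+11$ steps. The average output is within $O(n^{-1/2})$ of the average transition matrix in root mean square.

Next we show that Assumption 1 cannot be dropped.

**Theorem 3 (Impossibility).** Fix any $T\ge1$ and any nonempty open set $\mathcal U$ of stable matrices. In each of the following cases, no estimator is unbiased for all $A\in\mathcal U$ and all $\Sigma\succ0$:

- (a) $d\ge3$ and $X_0=x$ for a fixed $x\ne0$;
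- (b) $d\ge4$ and $X_0\sim\pi$.

Part (b) includes the Gaussian case of the model in [1]. On stable systems the bias can be made exponentially small (Lemma 9), so Theorem 3 concerns exact unbiasedness. Once slightly explosive systems are admitted, the worst-case bias does not even decrease with $T$.

For a scalar $\rho\neq0$ and an orthogonal projection $P$, put
$$A_P=\rho(I-P)+\rho^{-1}P,\qquad \Lambda_P=I+(\rho^2-1)P .\tag{5}$$

**Theorem 4 (Minimax bias).** Let $d\ge3$, $x\ne0$, $\rho>1$ and $T\ge1$. Consider the models $(A,\Sigma)=(A_P,\sigma^2\Lambda_P^{-1})$, where $P$ has rank one and $\sigma>0$. Over estimators that are integrable under all of them,
$$\inf_f\ \sup_{P,\sigma}\ \|\mathbb E_xf-A_P\|=\frac{\rho-\rho^{-1}}2 .$$

The constant estimator $\frac12(\rho+\rho^{-1})I$ attains this value. On this family, no use of the data improves on its worst-case bias, whatever variance is allowed.

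Finally, two things remain possible in every dimension.

**Proposition 5.** Let $d$ be arbitrary and $\Sigma$ unknown. At a horizon depending only on $d$, the coefficients of the characteristic polynomial of $A$ have estimators that are unbiased from every start. From the start $x=0$, the matrix $A$ itself has an unbiased estimator.

## 5 Idea Behind Proofs

**Conditioning on alternate states.** Given the even states, the odd states form a Gaussian regression with a fixed design. This is Besag's coding device [16]. It gives unbiased estimates of
$$\Theta=\Sigma^{-1}A,\qquad D=\Sigma^{-1}+A^\top\Sigma^{-1}A .$$
To recover $A$ we multiply by $X_1X_1^\top$ and cancel the contribution of the initial state. Related cancellations between scalar autocovariances appear in [17, 18]. For isotropic noise, one extra term does this. For $d=2$, the Cayley–Hamilton theorem does.

**Variance of the average.** The step size in (2) turns the telescoping inequality of [1, Claim 1] into an identity. This bounds the variance of the Polyak–Ruppert average [19] by a first moment of $U_t$. We compute that moment with a Poisson equation, a standard tool for Markovian noise [20].

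**The obstruction.** For fixed $\rho$ and $\sigma$, all the models (5) share the same $\Theta$ and $D$. Their likelihoods therefore differ only through the endpoints of the trajectory. Repeated explosive roots are already known to make OLS inconsistent [3, 21]. Here they force the mean of any estimator to be a known factor times a superposition of the functions $P\mapsto e^{-c\,y^\top Py}$.

Such superpositions satisfy linear relations that $A_P$ violates. For $d\ge3$ we adapt the classical example $z^{-k}$, whose integrals vanish on all lines that miss the origin [22]. For $d\ge4$ we use John's ultrahyperbolic equation [23].

**Returning to stable systems.** The mean of an estimator is analytic in the parameters, so unbiasedness on stable systems extends to the family (5). Explosive systems have no stationary start, so for Theorem 3(b) we reach the family through complex parameters.

## 6 Conclusion

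Reverse replay turns any seed into an exactly unbiased and asymptotically efficient streaming estimator. With unknown noise covariance, seeds exist exactly in dimensions one and two. We did not settle whether a stationary start permits an unbiased estimator when $d=3$. We also leave open whether the zero-start estimator of Proposition 5 can be made efficient when $d\ge3$.

## Organization of the Appendix

1. Appendix A constructs the seeds and proves Proposition 5.
2. Appendix B decomposes the error and proves Theorem 1.
3. Appendix C proves Theorem 2.
4. Appendix D proves Theorems 3 and 4. It is independent of the other appendices.

## A Construction of Seeds

We use the following facts about the Gaussian linear model [24, Chapters 3 and 10]. Let $Y=BZ+E$, where $Z$ is a fixed $2d\times n$ matrix of rank $2d$, $n\ge3d$, and the columns of $E$ are independent $\mathcal N(0,D^{-1})$ vectors in $\mathbb R^d$. Define $\hat B$ and $W$ as in (3). Then:

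- $\hat B$ is Gaussian with mean $B$, and $\mathbb E\|\hat B-B\|_F^2=\operatorname{tr}D^{-1}\operatorname{tr}(ZZ^\top)^{-1}$.
- $W$ is independent of $\hat B$, and is Wishart with $n-2d$ degrees of freedom and scale $D^{-1}$.
- For each fixed $v\ne0$,
$$\frac{v^\top Dv}{v^\top W^{-1}v}\sim\chi^2_{n-3d+1}.\tag{6}$$

We also use $\|1/\chi^2_\nu\|_{L^q}\le1/(\nu-2q)$ for integers $1\le q<\nu/2$, with equality when $q=1$.

**Lemma 6.** Let $n=4d+4q$ for an integer $q\ge1$, and put $\hat D=(n-3d-1)W^{-1}$. For all $A$, $\Sigma$ and $x$, we have $\mathbb E_x\hat D=D$ and $\mathbb E_x\hat\Theta=\Theta$. Both statistics are bounded in $L^{2q}$, uniformly in $x$. If $\Sigma=\sigma^2I$ and $q=1$, then
$$\mathbb E_x\|\hat\Theta\|^2\le Cd^4(1+\|A\|)^6/\sigma^4 .$$

*Proof.* In the log density, the terms containing $y=X_{2j-1}$ are
$$-\tfrac12y^\top Dy+y^\top(\Theta X_{2j-2}+\Theta^\top X_{2j}).$$
Given the even states, we are therefore in the linear model above, with $B=D^{-1}[\Theta,\ \Theta^\top]$.

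We next bound the inverse design. The linear map taking the centered states $(X_1,\dots,X_{2n})$ to the noises has norm at most $1+\|A\|$. So these states have joint covariance at least $s^2I$, where $s^2=\sigma_{\min}(\Sigma)/(1+\|A\|)^2$.

The columns of $Z$ with even index involve distinct states. They form a $2d\times(2d+2q)$ matrix $Z'$ with the law of $Z''+s\Xi$, where $\Xi$ has independent standard normal entries and is independent of $Z''$.

Condition on $Z''$ and on all rows but the $i$th. The squared distance of row $i$ from the span of the other rows then stochastically dominates $s^2\chi^2_{2q+1}$. Its reciprocal is the $i$th diagonal entry of $(Z'Z'^\top)^{-1}$. Since $ZZ^\top\succeq Z'Z'^\top$, the matrix $Z$ has full rank almost surely and
$$\|\operatorname{tr}(ZZ^\top)^{-1}\|_{L^q}\le2d/s^2 .$$

It follows that $\|\hat B-B\|_F$ has $L^{2q}$ norm at most $(4qd\operatorname{tr}D^{-1})^{1/2}/s$. By (6), $\mathbb E\hat D=D$ and $\|\operatorname{tr}\hat D\|_{L^{2q}}\le n\|D\|$.

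The conditional law of $W$ does not depend on $Z$, so $\hat D$ and $\hat B$ are independent. This gives the moment bounds, and $\mathbb E_x\hat\Theta=D\cdot D^{-1}\Theta=\Theta$. For the last claim, use $\sigma^{-2}I\preceq D\preceq\sigma^{-2}(1+\|A\|)^2I$. ∎

**Products.** Call a statistic $h$ *$p$-tame* if $\mathbb E_x|h|^p$ is bounded by a polynomial in $|x|$. Suppose $h$ and $g$ are $2p$-tame, and $g$ has mean $\phi$ from every start. Evaluate $g$ on the block that begins where the block of $h$ ends. By the Markov property and Cauchy–Schwarz, the product is $p$-tame and has mean $\phi\,\mathbb E_xh$.

Let $\mathcal R$ be the set of functions $\phi(A,\Sigma)$ that, for each $p$, are the mean from every start of some $p$-tame statistic. The product rule has two consequences:

- $\mathcal R$ is an algebra. By Lemma 6 it contains the entries of $\Theta$ and $D$.
- If $\phi=\sum_i\phi_i\,\mathbb E_xh_i$ for all $x$, where $\phi_i\in\mathcal R$ and the $h_i$ are polynomials in the states, then $\phi\in\mathcal R$.

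*Proof of Proposition 5.* For $k\ge1$ we have $\mathbb E_xX_kX_1^\top=A^{k-1}(\Sigma+Axx^\top A^\top)$. Hence
$$\mathbb E_x[X_1^\top\Theta X_k]=\operatorname{tr}A^k+(A^{k+1}x)^\top\Theta x=\operatorname{tr}A^k+\mathbb E_x[X_{k+1}^\top\Theta X_0].$$
So $\operatorname{tr}A^k\in\mathcal R$. By Newton's identities, the coefficients of the characteristic polynomial lie in $\mathcal R$.

When $x=0$, compute $\hat\Theta$ on a block starting at $X_1$. Then $X_1X_1^\top\hat\Theta$ has mean $\Sigma\Theta=A$. ∎

**Lemma 7.** Under Assumption 1 a seed exists.

*Proof.* **Case (i).** Here $\Theta=A/\sigma^2$, so the mean of (4) is
$$\sigma^{-2}A(\sigma^2I+Axx^\top A^\top)-\sigma^{-2}A^2xx^\top A^\top=A .$$
Also $\|\check A\|_F\le\|\hat\Theta\|(|X_1|^2+|X_2||x|)$. Conditioning on $\mathcal F_2$ and applying Lemma 6 gives
$$\mathbb E_x\|\check A\|_F^2\le Cd^4(1+\|A\|)^{10}(d+|x|^2/\sigma^2)^2.\tag{7}$$

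**Case (ii).** Dimension one is covered by (i), so let $d=2$. Put $a_1=\operatorname{tr}A$ and $a_2=\det A$. Both lie in $\mathcal R$.

From $A^2=a_1A-a_2I$ and $\Theta^\top A=A^\top\Theta$ we get
$$DA=\Theta+\Theta^\top A^2=\Theta-a_2\Theta^\top+a_1A^\top\Theta .$$
Polarizing the Cayley–Hamilton identity gives, for every $2\times2$ matrix $E$,
$$(\operatorname{tr}E)A=AE+EA-a_1E-\big(\operatorname{tr}(AE)-a_1\operatorname{tr}E\big)I .$$
Take $E=xx^\top D$. The two identities give $(x^\top Dx)A=F(x,Ax)$, where
$$F(x,y)=yx^\top D+a_1xy^\top\Theta+xx^\top(\Theta-a_2\Theta^\top-a_1D)-(x^\top Dy-a_1x^\top Dx)I .$$
Each entry of $F$ is a combination of monomials $x_ix_j$ and $x_iy_j$ with coefficients in $\mathcal R$. In particular, $\mathbb E_xF(x,X_1)=(x^\top Dx)A$.

Let $x\ne0$. In $F(x,X_1)$, replace the coefficients by $4$-tame unbiased statistics computed from $X_1$ onward. Then multiply by
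$$\big((n-3d+1)\,x^\top W^{-1}x\big)^{-1},$$
where $W$ is computed on a later block with $n=4d+4$. By (6), this factor is independent of the earlier states and is a multiple of a $\chi^2$ variable, with mean $1/(x^\top Dx)$.

Call the result $\tilde A$. Every monomial of $F$ contains a coordinate of $x$, so for some $C,k$ depending on the model,
$$\mathbb E_x\tilde A=A,\qquad \mathbb E_x\|\tilde A\|^2\le C(1+|x|)^k/|x|^2 .$$

It remains to remove the singularity at $x=0$. Compute $\tilde A$ on the trajectory starting at $X_1$, which is almost surely nonzero. Compute $\hat\Theta$ on a block after that, and set
$$\check A=X_1(X_1-\tilde AX_0)^\top\hat\Theta .$$
The leading factor $X_1$ cancels the singularity $1/|X_1|$, so $\check A$ is $2$-tame. Its mean is $\mathbb E_x[X_1\eta_0^\top]\Theta=\Sigma\Theta=A$. ∎

## B Error Decomposition

*Proof of Theorem 1.* By (2) and the definition of $U_{t+1}$,
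$$A_tU_t=A_{t+1}U_{t+1}-\mathbf 1\{t+1<K\}A_{t+1}+\gamma_tX_{t+1}X_t^\top U_t .$$
Summing over $t<N$ shows that Algorithm 1 returns $\frac1K\sum_{t<K}A_t$. The same calculation for $A_t-A$ gives
$$K(\hat A-A)=\sum_{t<N}\gamma_t\eta_tX_t^\top U_t+(\check A-A)U_N.\tag{8}$$

Here $U_{t+1}$ is $\mathcal F_t$-measurable, $\|U_t\|\le K$, and $\gamma_t|X_t|$ is bounded. By Lemma 7, $\check A$ is square integrable and $\mathbb E[\check A\mid\mathcal F_N]=A$. So the $N+1$ terms of (8) are square-integrable martingale differences, for a fixed start and for a stationary one. ∎

## C Variance Analysis

Throughout this appendix $X_0\sim\pi$ and $\theta\le1/50$. Put $G_k=A^kG(A^k)^\top$, so that $G_k\preceq r_k^2G$. Since $2-\gamma_t|X_t|^2=2\gamma_t/\gamma$, every vector $u$ satisfies
$$|H_tu|^2=|u|^2-\frac2\gamma\big(\gamma_t\langle X_t,u\rangle\big)^2.\tag{9}$$

### C.1 The Noise Term

**Lemma 8.** Let $\epsilon=5\theta+2/\sqrt{\gamma\lambda K}$. For every $v\in\mathbb R^d$,
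$$\sum_{t<N}\mathbb E\big(\gamma_t\langle X_t,U_tv\rangle\big)^2\le(1+\epsilon)^2K\,v^\top G^{-1}v .$$

*Proof.* Put $u_t=U_tv$, $\xi_t=\gamma_t\langle X_t,u_t\rangle$ and $J=\gamma\sum_{t<K}\mathbb E\langle v,u_t\rangle$.

For $t<K$, the vector $u_t-v$ equals $H_{t-1}u_{t-1}$, or $0$ if $t=0$. Also $|u_t|^2\le|u_t-v|^2+2\langle v,u_t\rangle$. Telescoping with (9), up to time $N$ and up to time $K$, gives
$$\sum_{t<N}\mathbb E\xi_t^2\le J,\qquad \mathbb E|u_K|^2\le2J/\gamma.\tag{10}$$

To bound $J$, define
$$\Psi(x)=\sum_{k\ge0}A^k(xx^\top-G)(A^k)^\top,\qquad \Phi(x)=\Psi(x)-(xx^\top-G).$$
Both have mean zero under $\pi$, and $\mathbb E[\Psi(X_{t+1})\mid\mathcal F_t]=\Phi(X_t)$. The vector $u_{t+1}$ is $\mathcal F_t$-measurable and equals $u_t-\xi_tX_t$ plus a constant. Therefore
$$\mathbb E[\Psi(X_{t+1})u_{t+1}]=\mathbb E[\Psi(X_t)u_t]-\mathbb E[(X_tX_t^\top-G)u_t]-\mathbb E[\xi_t\Phi(X_t)X_t].$$
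We sum this over $t<K$, using
$$\gamma X_tX_t^\top u_t=\xi_t(1+\gamma|X_t|^2/2)X_t,\qquad \sum_{t<K}\xi_tX_t=Kv-u_K .$$
With $h(x)=\frac12|x|^2x+\Phi(x)x$, the result is
$$\gamma G\sum_{t<K}\mathbb Eu_t=Kv-\mathbb Eu_K+\gamma\,\mathbb E[\Psi(X_K)u_K]+\gamma\sum_{t<K}\mathbb E[\xi_th(X_t)].\tag{11}$$

Let $g=G^{-1}v$ and $\beta=v^\top G^{-1}v$. Then $|g|\le\sqrt{\beta/\lambda}$ and $g^\top G_kg\le r_k^2\beta$. For $X\sim\pi$ and $Y=A^kX$, Gaussian moment formulas and Hölder's inequality give
$$\begin{aligned}
\big\|\langle g,Y\rangle\,|Y|\,|X|\big\|_{L^2}&\le\sqrt{15}\,r_k^2\sqrt\beta\operatorname{tr}G,\\
\|g^\top G_kX\|_{L^2}&\le r_k^2\sqrt\beta\,\|G\|,\\
\mathbb E|(YY^\top-G_k)g|^2=\operatorname{tr}(G_k)\,g^\top G_kg+g^\top G_k^2g&\le2r_k^4\beta\operatorname{tr}G .
\end{aligned}$$
Summing over $k$ gives
$$\gamma\|\langle g,h(X)\rangle\|_{L^2}\le5\theta\sqrt\beta,\qquad \gamma\|\Psi(X)g\|_{L^2}\le\theta\sqrt{2\beta/\lambda}.$$

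Take the inner product of (11) with $g$. By Cauchy–Schwarz and (10),
$$J\le K\beta+(1+\sqrt2\,\theta)\sqrt{\frac{2\beta J}{\gamma\lambda}}+5\theta\sqrt{K\beta J}\le K\beta+\epsilon\sqrt{K\beta J}.$$
Hence $J\le(1+\epsilon)^2K\beta$, and (10) finishes the proof. ∎

### C.2 Forgetting the Seed

**Lemma 9.** For every integer $a\ge0$, $\ \mathbb E\|H_{a-1}\cdots H_0\|^2\le3d\,e^{-\gamma\lambda a/8}$.

*Proof.* Fix a unit vector $u_0$. Put $u_{t+1}=H_tu_t$ and $\xi_t=\gamma_t\langle X_t,u_t\rangle$. We use blocks of length $\ell=\lceil2\tau\rceil\le3\tau$.

**One block.** Let $F=\sum_{t<\ell}\langle X_t,u_0\rangle^2$ and $S=\sum_{t<\ell}|X_t|^2$. Since $u_0=u_t+\sum_{s<t}\xi_sX_s$,
$$\gamma\langle X_t,u_0\rangle=\xi_t+\gamma\Big(\tfrac12|X_t|^2\xi_t+\sum_{s<t}\langle X_t,X_s\rangle\xi_s\Big).$$
The triangular matrix acting on $\xi$ in the bracket has Frobenius norm at most $S$. So $\gamma^2F\le(1+\gamma S)^2\sum_{t<\ell}\xi_t^2$, and (9) gives
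$$|u_\ell|^2\le1-\frac{2\gamma F}{(1+\gamma S)^2}.$$

Every Gaussian variable, centered or not, satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hence $\mathbb E_x[FS]\le3\,\mathbb E_xF\,\mathbb E_xS$. Jensen's inequality under the measure weighted by $F$ then gives
$$\mathbb E_x\frac F{(1+\gamma S)^2}\ge\frac{\mathbb E_xF}{(1+3\gamma\,\mathbb E_xS)^2}.$$

Given $X_0=x$, the covariance of $X_t$ is $G-G_t$. So
$$\mathbb E_xF\ge(\ell-\tau)\lambda\ge\ell\lambda/2,\qquad \mathbb E_xS\le\ell\operatorname{tr}G+b(x),$$
where $b(x)=\sum_{t\ge0}|A^tx|^2$. Call $x$ *good* if $\gamma b(x)\le1/6$. For good $x$ we have $1+3\gamma\,\mathbb E_xS\le2$, and therefore
$$\mathbb E_x|u_\ell|^2\le1-\kappa,\qquad \kappa=\gamma\lambda\ell/4\le3\theta/4 .$$

**Many blocks.** Let $n=\lfloor a/\ell\rfloor$, and let $\nu$ count the good states among $X_0,X_\ell,\dots,X_{(n-1)\ell}$. Since $|u_t|$ never increases, the Markov property gives $\mathbb E[(1-\kappa)^{-\nu}|u_{n\ell}|^2]\le1$. Thus
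$$\mathbb E|u_a|^2\le e^{-\kappa n/2}+\mathbb P(\nu<n/2).$$

The $r_k$ are nonincreasing, so $r_\ell^2\le\tau/\ell\le1/2$. The covariance of the stacked vector $(G^{-1/2}X_{j\ell})_{j<n}$ therefore has norm at most $1+2\sum_{j\ge1}2^{-j/2}<6$. Also $\mathbb Eb(X_0)\le\tau\operatorname{tr}G$.

Consequently $\sum_{j<n}b(X_{j\ell})/(24\tau\operatorname{tr}G)$ is a nonnegative combination of independent $\chi^2_1$ variables, with each weight at most $1/4$ and total weight at most $n/24$. Its exponential has mean at most $e^{n/12}$.

If $\nu<n/2$, then $\sum_{j<n}b(X_{j\ell})>n/(12\gamma)$. Markov's inequality gives
$$\mathbb P(\nu<n/2)\le e^{n/12-n/(288\theta)}\le e^{-n/12}\le e^{-\kappa n/2}.$$
So $\mathbb E|u_a|^2\le2e^{-\kappa n/2}\le3e^{-\gamma\lambda a/8}$. Sum over an orthonormal basis of vectors $u_0$. ∎

### C.3 Overall Variance

*Proof of Theorem 2.* The terms of (8) are orthogonal in $L^2$. Write $V^\top\Sigma V=\sum_iv_iv_i^\top$. The noise terms contribute
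$$K^{-2}\sum_i\sum_{t<N}\mathbb E\big(\gamma_t\langle X_t,U_tv_i\rangle\big)^2$$
to the variance. Lemma 8 bounds this by the first term of the theorem.

For the seed term, let $M$ be the $L^2(\pi)$ norm of $x\mapsto\mathbb E_x\|\check A-A\|_F^2$. We have $U_N=HU_K$, where $H=H_{N-1}\cdots H_K$ and $\|U_K\|\le K$. Conditioning on $\mathcal F_N$ and applying Cauchy–Schwarz bounds this contribution by
$$M\,(\mathbb E\|H\|^4)^{1/2}\,\|V\|_F^2 .$$
Since $\|H\|\le1$, Lemma 9 and stationarity give the second term.

In case (i), both $d$ and $1+\|A\|^2$ are at most $\operatorname{tr}G/\sigma^2$. The bound on $M$ then follows from (7). ∎

## D Lower Bounds

We begin with two observations.

**Analyticity.** Let $y$ collect the random coordinates of the trajectory. Its density is proportional to $e^{-Q(y)/2}$ for a quadratic polynomial $Q$.

Suppose $f$ is integrable under $(A_0,\sigma^2\Sigma_0)$ for all $\sigma>0$. The corresponding polynomials satisfy $Q(y)\le C(1+|y|^2)/\sigma^2$, so
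$$\int\|f(y)\|\,e^{-\epsilon|y|^2}\,dy<\infty\qquad\text{for every }\epsilon>0.\tag{12}$$
By dominated convergence, $\int fe^{-Q/2}\,dy$ is then holomorphic in the complex coefficients of $Q$, wherever the quadratic part of $Q$ has positive definite real part. It may be differentiated under the integral there.

**Dependence on the endpoints.** For any complex $\rho\ne0$, the matrices (5) satisfy
$$\Lambda_PA_P=\rho I,\qquad A_P^\top\Lambda_PA_P=\rho^2I-(\rho^2-1)P .$$
Hence, for complex vectors $z_0,\dots,z_T$,
$$\begin{aligned}
&\sum_{t<T}(z_{t+1}-A_Pz_t)^\top\Lambda_P(z_{t+1}-A_Pz_t)\\
&\qquad=\sum_{t<T}(z_{t+1}-\rho z_t)^\top(z_{t+1}-\rho z_t)+(\rho^2-1)\big(z_T^\top Pz_T-z_0^\top Pz_0\big).
\end{aligned}\tag{13}$$
Transposes in this appendix never involve conjugation.

### D.1 Fixed Start

*Proof of Theorem 4.* The constant estimator gives the upper bound. For the lower bound, let $f$ have bias at most $\beta$ in operator norm on the whole family. Constants below may depend on everything except $\sigma$ and the trajectory.

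Choose coordinates with $x=|x|e_1$. Take $P=uu^\top$, with $u$ in the unit sphere $\mathbb S$ of $\operatorname{span}(e_1,e_2,e_3)$. Let $\mathbb P_{u,\sigma}$ be the law of the trajectory under this model, and let $\mathbb P_\sigma$ be its law under $(\rho I,\sigma^2I)$. Put $c=(\rho^2-1)/(2\sigma^2)$. By (13) and $\det\Lambda_P=\rho^2$,
$$e^{-c|x|^2u_1^2}\,d\mathbb P_{u,\sigma}=\rho^Te^{-c\langle u,X_T\rangle^2}\,d\mathbb P_\sigma.\tag{14}$$

Let $\zeta=e_2+ie_3$, and define
$$w(u)=(\zeta^\top u)^{-2}\,\mathbf 1\{|u_1|\le\tfrac12\},\qquad k_\sigma(y)=\int_{\mathbb S}w(u)\,e^{-c\langle u,y\rangle^2}du,$$
where $du$ is surface measure. On its support, $|w(u)|=1/(1-u_1^2)\le4/3$. So $|k_\sigma|\le C$.

**Step 1: $w$ averages to zero on every circle near the equator.** Let $(n,e,e')$ be an orthonormal basis of $\operatorname{span}(e_1,e_2,e_3)$ close to $(e_1,e_2,e_3)$, and let $|h|$ be small. The circle $\{u\in\mathbb S:\langle u,n\rangle=h\}$ lies in the band $|u_1|\le1/2$ and is parametrized by
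$$u=hn+\sqrt{1-h^2}\,(e\cos\psi+e'\sin\psi).$$
On this circle, $\zeta^\top u=b_1e^{i\psi}+b_0+b_{-1}e^{-i\psi}$, with $b_1$ close to $1$ and $b_0,b_{-1}$ close to $0$. Hence
$$w(u)=e^{-2i\psi}\big(b_1+b_0e^{-i\psi}+b_{-1}e^{-2i\psi}\big)^{-2}.$$
This is a uniformly convergent power series in $e^{-i\psi}$ with no constant term, so its integral over $\psi$ vanishes. The conclusion holds for all $|n-e_1|\le\delta$ and $|h|\le\delta$, for some absolute $\delta>0$.

**Step 2: a signed mixture of the models is exponentially small.** Let $y'$ be the projection of $y$ onto $\operatorname{span}(e_1,e_2,e_3)$. Choose a ball $\mathcal B$ centered at $\rho^Tx$ on which $|y'|\ge|x|/2$ and $n=y'/|y'|$ is within $\delta$ of $e_1$.

In the coordinates of Step 1, $du=dh\,d\psi$ and $\langle u,y\rangle=h|y'|$. For $y\in\mathcal B$, only $|h|>\delta$ contributes to $k_\sigma(y)$. So
$$|k_\sigma(y)|\le Ce^{-c\delta^2|x|^2/4}\qquad(y\in\mathcal B).$$

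Let $Q_0=\sum_{t<T}|X_{t+1}-\rho X_t|^2$. Since
$$X_T-\rho^Tx=\sum_{t<T}\rho^{T-1-t}(X_{t+1}-\rho X_t),$$
$Q_0$ is bounded below by a positive constant when $X_T\notin\mathcal B$. Moreover,
$$\frac{d\mathbb P_\sigma}{d\mathbb P_1}=\sigma^{-dT}e^{-(\sigma^{-2}-1)Q_0/2}.$$
Combining the two cases, there is a $\kappa>0$ such that, for all $\sigma\le1$ and all trajectories,
$$|k_\sigma(X_T)|\,\frac{d\mathbb P_\sigma}{d\mathbb P_1}\le C\sigma^{-dT}e^{-\kappa/\sigma^2}.$$

By (12), $f$ is integrable under $\mathbb P_1$. So (14) and Fubini's theorem give, as $\sigma\to0$,
$$\int_{\mathbb S}w(u)\,e^{-c|x|^2u_1^2}\,\zeta^\top(\mathbb E_{u,\sigma}f)\,\zeta\,du=\rho^T\,\mathbb E_\sigma\big[k_\sigma(X_T)\,\zeta^\top f\zeta\big]=o(\sigma).\tag{15}$$

**Step 3: the same mixture of the targets is not small.** Since $\zeta^\top\zeta=0$,
$$\zeta^\top A_P\zeta=-(\rho-\rho^{-1})(\zeta^\top u)^2 .$$
Since $|\zeta|^2=2$, the bias changes this quantity by at most $2\beta$. Substituting into (15) gives
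$$(\rho-\rho^{-1})\int_{-1/2}^{1/2}e^{-c|x|^2h^2}dh\le2\beta\int_{-1/2}^{1/2}\frac{e^{-c|x|^2h^2}}{1-h^2}\,dh+o(\sigma).$$
Both integrals are asymptotic to the same positive multiple of $\sigma$. Letting $\sigma\to0$ gives $2\beta\ge\rho-\rho^{-1}$. ∎

*Proof of Theorem 3(a).* Suppose $f$ is unbiased for all $A\in\mathcal U$ and all $\Sigma\succ0$. By (12), $\mathbb E_xf-A$ is defined and real analytic on the connected set $\mathbb R^{d\times d}\times\{\Sigma\succ0\}$. It vanishes on an open subset, and hence everywhere. This contradicts Theorem 4. ∎

### D.2 Stationary Start

*Proof of Theorem 3(b).* Suppose $f$ is unbiased. We parametrize by $(A,G)$, with $\Sigma=G-AGA^\top$, and allow $A$ to be complex and $G$ complex symmetric. When $G$ and $\Sigma$ are invertible, put
$$Q=x_0^\top G^{-1}x_0+\sum_{t<T}(x_{t+1}-Ax_t)^\top\Sigma^{-1}(x_{t+1}-Ax_t).$$

Consider the open set of pairs for which $\operatorname{Re}Q$ is positive definite on real trajectories. The real stationary models, those with $G\succ0$ and $\Sigma\succ0$, form a connected subset of it, as one sees by shrinking $A$ to zero. Let $\Omega$ be the connected component containing them.

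By (12), the integrals $L=\int fe^{-Q/2}$ and $L_0=\int e^{-Q/2}$ are holomorphic on $\Omega$. The identities
$$L=A\,L_0,\qquad L_0^2=(2\pi)^{d(T+1)}\det G\,(\det\Sigma)^T\tag{16}$$
hold on a nonempty open set of real parameters. They therefore hold throughout $\Omega$.

**Step 1: $\Omega$ contains a point with reciprocal eigenvalues.** Consider a single coordinate, with coefficient $a=e^{-\epsilon}$, noise variance $a/\mu$, and the corresponding scalar $G$. Its quadratic form is
$$\begin{aligned}
Q&=\mu\Big[a^{-1}(x_0^2+x_T^2)+(a+a^{-1})\sum_{0<t<T}x_t^2-2\sum_{t<T}x_tx_{t+1}\Big]\\
&=\mu\Big[\sum_{t<T}(x_{t+1}-x_t)^2+\epsilon(x_0^2+x_T^2)+O(|\epsilon|^2)\sum_tx_t^2\Big].
\end{aligned}$$
Take $\epsilon=\delta e^{2i\varphi}$ and $\mu=e^{-i\varphi}$, with $0<\delta\le1$ and $|\varphi|\le\pi/4$. The first two terms have real part
$$\cos\varphi\,\Big[\sum_{t<T}(x_{t+1}-x_t)^2+\delta(x_0^2+x_T^2)\Big]\ge c_T\,\delta\sum_tx_t^2,$$
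where $c_T>0$ depends only on $T$. So for small $\delta$, $\operatorname{Re}Q$ is positive definite for all these $\varphi$.

At $\varphi=0$ the model is real and stationary. At $\varphi=\pm\pi/4$ we have $a=e^{\mp i\delta}$.

Move $\varphi$ from $0$ to $\pi/4$ in the first two coordinates, and from $0$ to $-\pi/4$ in the others. Put $\rho=e^{i\delta}$ and $P_0=e_1e_1^\top+e_2e_2^\top$. We reach a diagonal pair in $\Omega$ with $A=A_{P_0}$ and $\Sigma^{-1}=R\Lambda_{P_0}R$, for some invertible complex diagonal matrix $R$.

**Step 2: a family of pairs through this point.** Let $P$ and $P'$ be real orthogonal projections of rank two, both close to $P_0$. Then $\Delta=P+P'-I$ is invertible. Set
$$A=R^{-1}A_PR,\qquad G^{-1}=(\rho^2-1)R\Delta R .$$

If $\Delta v=Pv'$, then $Pv-Pv'=(I-P')v$ lies in $\operatorname{ran}P\cap\ker P'=\{0\}$. Hence $P\Delta^{-1}P=P$. The same argument for $I-P$ and $I-P'$ gives $(I-P)\Delta^{-1}(I-P)=-(I-P)$.

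In $\Delta^{-1}-A_P\Delta^{-1}A_P$, the off-diagonal blocks with respect to $P$ cancel, because $\rho\cdot\rho^{-1}=1$. So
$$\Delta^{-1}-A_P\Delta^{-1}A_P=(1-\rho^{-2})P+(\rho^2-1)(I-P)=(\rho^2-1)\Lambda_P^{-1}.$$
Thus $\Sigma^{-1}=R\Lambda_PR$.

At $P=P'=P_0$ we recover the pair of Step 1, so these pairs lie in $\Omega$ for $P,P'$ close enough to $P_0$. Apply (13) with $z_t=Rx_t$. The terms $z_0^\top Pz_0$ cancel, leaving
$$Q=Q'+(\rho^2-1)\,z_T^\top Pz_T,\tag{17}$$
where $Q'$ does not depend on $P$.

**Step 3: two mixed derivatives that must agree.** Let $P(\alpha,\beta)$ be the projection onto the span of
$$e_1\cos\alpha+e_3\sin\alpha\qquad\text{and}\qquad e_2\cos\beta+e_4\sin\beta .$$
Define $\tilde P(\alpha,\beta)$ in the same way, with $e_3$ and $e_4$ exchanged. For both families, fix $P'=P(\alpha',0)$ with $\alpha'\ne0$ small.

By (17), both families give
$$\partial_\alpha\partial_\beta\,e^{-Q/2}\big|_{\alpha=\beta=0}=(\rho^2-1)^2\,z_{T,1}z_{T,2}z_{T,3}z_{T,4}\;e^{-Q/2}\big|_{P=P_0}.$$
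So $\partial_\alpha\partial_\beta L$ at the origin is the same for the two families. We compare its $(2,4)$ entries, using $L=AL_0$.

- Along $\tilde P$, the entry $A_{24}$ vanishes identically. The mixed derivative is $0$.
- Along $P$, we have $A_{24}=c\sin\beta\cos\beta$ with $c\ne0$. The mixed derivative is $c\,\partial_\alpha L_0$.

Hence $\partial_\alpha L_0=0$ at the origin.

But along $P(\alpha,0)$, the determinant of $\Sigma$ is constant, while $\det\Delta=\pm\cos^2(\alpha-\alpha')$. By (16), $L_0^2$ is a nonzero multiple of $\cos^{-2}(\alpha-\alpha')$. Its derivative at $\alpha=0$ is nonzero because $\alpha'\neq0$. This is a contradiction. ∎
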